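# Learning to Play Limited Forecast Equilibria without Random Resets of Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning process of Jéhiel (1998), a player's whole state of belief may be redrawn at random whenever several forecasting rules are tied for most plausible. Jéhiel asked whether this device is needed for convergence to limited forecast equilibria. We show that choosing among the tied rules is enough, provided that player $i$ forecasts $n_i\ge2$ moves, uses at least $\lceil n_i/2\rceil+2$ plausibility levels, and considers exactly the rules with a suitable period common to both players. With trembles of probability $\varepsilon$, an equilibrium is reached in expected time $O(1/\varepsilon)$, and the long-run frequency of nonequilibrium forecasts is at most a constant times an explicit power of $\varepsilon$. Neither the power nor the number of levels can be improved in general. Some restriction on the rules considered is necessary: the original convergence result fails for certain supports that it allows. *Journal of Economic Literature* Classification Numbers: C72, D83.

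## 1. INTRODUCTION

Limited foresight is one way to model bounded rationality in repeated games. In Jéhiel (1995), two players move alternately, and player $i$ evaluates an action by forecasting the next $n_i$ moves. An $(n_1,n_2)$-solution, or limited forecast equilibrium, requires these forecasts to be correct after every action, including actions that are not played.

Jéhiel (1998) proposes a process by which such forecasts could be learned. Each player ranks finitely many periodic forecasting rules on $k_i\ge n_i+1$ plausibility levels. He acts on the most plausible rule, occasionally trembles, and demotes rules that predict badly. Proposition 2 of that paper states that only $(n_1,n_2)$-solutions are stochastically stable.

The process contains a random device: at a tie for first place, the player may jump to any state of belief. He can therefore land on an equilibrium rule that none of his observations supports. Jéhiel (1998, Section 6.3) regards this as the least satisfactory part of the model and leaves open whether it can be dropped. We know of no later answer.

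This paper removes the device under two assumptions. Each player forecasts at least two moves, and the supports are *full*, meaning that they consist of all rules with a suitable common period. Ties may then be broken among the tied rules alone. Put
$$\kappa_i=\left\lceil\frac{k_i-1}{\lceil n_i/2\rceil}\right\rceil,\qquad \kappa=\min(\kappa_1,\kappa_2).$$
If $\kappa\ge2$, which is implied by Jéhiel's condition on $k_i$, a solution is reached in expected time $O(1/\varepsilon)$. The long-run frequency of other forecasts is $O(\varepsilon^{\kappa-1})$, and this order is attained in some games. If in addition $n_1,n_2$ are even and $\kappa_1=\kappa_2$, every solution is stochastically stable. In that case the refinement suggested in Jéhiel (1998, Section 5.2) excludes nothing.

The assumption on supports cannot simply be omitted. We give a game and supports that meet all the hypotheses of Jéhiel (1998), including the random device, for which his Proposition 2 fails.

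Several of our tools come from earlier work. The backward construction of solutions is due to Jéhiel (1995). We construct paths of positive probability as in Young (1993), exploit the freedom of off-path conjectures as in Nöldeke and Samuelson (1993), and estimate waiting times step by step as in Ellison (2000). Random revision of beliefs also drives the hypothesis testing of Foster and Young (2003); see Yang and Wu (2025) for stochastic stability in that setting. Our substitute for random revision draws on a familiar weakness of following the best past predictor: the current favorite can be wrong in every round (see Cesa-Bianchi and Lugosi, 2006). We show that two recurrent forecast errors can start such a run, during which almost any rule can catch up.

Sections 2 and 3 recall the model and the solution concept. Section 4 describes the learning process, and Section 5 states the results. Section 6 discusses the assumptions and Section 7 concludes. The proofs are in the Appendix.

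## 2. THE MODEL

Player $i=1,2$ has a finite action set $A_i$ with at least two elements, a payoff function $u_i$ on $A_1\times A_2$, and a discount factor $\delta_i$. Player 1 moves in odd periods and player 2 in even periods. An action stays in force for two periods.

A *prediction* of player $i$ is a list $p=(p_1,\dots,p_{n_i})$ of alternating actions, starting with an action of his opponent. Let $v_i(b,a,p)$ be the discounted sum of his payoffs from the consecutive pairs of the stream $(b,a,p_1,\dots,p_{n_i})$. Here $b$ is the opponent's last action and $a$ is his own current action. Payoffs are generic: $v_i(b,a,p)\ne v_i(b,a',p')$ whenever $a\ne a'$.

**Throughout, $n_1,n_2\ge2$.** We write $N=\max(n_1,n_2)$ and $m_i=\lceil n_i/2\rceil$.

## 3. THE SOLUTION CONCEPT

A *forecast* $\phi$ of player $i$ assigns a prediction to each of his actions. His best reply is
$$\beta(\phi)(b)=\arg\max_a v_i(b,a,\phi(a)).$$
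A *rule* specifies a forecast for each period in which he moves. We write a pair of rules as one sequence $f=(f^t)$. Its *behavior* is the sequence of maps $\sigma^t=\beta(f^t)$.

For any behavior $\sigma$, the *correct* forecast in period $t$ is
$$\tau^t[\sigma](a)=\bigl(\sigma^{t+1}(a),\ \sigma^{t+2}(\sigma^{t+1}(a)),\ \dots\bigr),$$
truncated to the mover's length of foresight.

**DEFINITION 1.** A pair $f$ with behavior $\sigma$ is an *$(n_1,n_2)$-solution*, or simply a *solution*, if $f^t=\tau^t[\sigma]$ for all $t$.

Given arbitrary maps $\hat\sigma^{t_0+1},\dots,\hat\sigma^{t_0+N}$, the *backward construction* sets
$$\hat f^t=\tau^t[\hat\sigma],\qquad \hat\sigma^t=\beta(\hat f^t)\qquad(t=t_0,t_0-1,\dots).$$
Two steps of this construction apply a fixed map to a finite set of blocks of length $N$, and the solutions correspond to its periodic points. So solutions exist, are periodic, and are finite in number (Jéhiel, 1995). Moreover, every backward construction coincides with some solution for all sufficiently small $t$. Here and below, periodic sequences are indexed by all integers.

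## 4. THE LEARNING PROCESS

*The Supports*

Fix an even integer $L\ge10N$ that is a period of every solution. Except in Section 5.3, **the supports are full**: the set $F_i$ of rules considered by player $i$ consists of all his rules with $f^{t+L}=f^t$ for all $t$. Any finite sets of periodic rules can be enlarged to full supports. A *date* is a period taken modulo $L$.

*States of Belief and Mistakes*

Player $i$ uses $k_i\ge2$ plausibility levels. Put $D_i=k_i-1$. His state of belief gives each $g\in F_i$ a *deficit* $d_i(g)\in\{0,\dots,D_i\}$, which is its plausibility level minus one. Exactly one rule, his *leader*, has deficit zero.

With probability $1-\varepsilon$ the mover follows the behavior of his leader. With probability $\varepsilon$, independently of the past, he draws an action from a fixed distribution with full support. A *mistake* is an action different from the one his leader prescribes.

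*Updating*

If player $i$ moves in period $t$, he runs a *test* at the end of period $t+n_i$. A rule $g$ passes if $g^t(a^t)=(a^{t+1},\dots,a^{t+n_i})$. The periods $t+1,\dots,t+n_i$ are the *window* of the test. Let $e(g)$ be 0 if $g$ passes and 1 if it fails. With $f_i$ the current leader, put
$$\bar d(g)=d_i(g)+e(g)-e(f_i).$$
A rule $g\ne f_i$ is *tied* if $\bar d(g)=0$. If no rule is tied, the new deficits are $\min(\bar d(g),D_i)$.

*Ties*

In a *local resolution* of a tie, the new leader is either $f_i$ or a tied rule, and every other rule $g$ receives the deficit $\min(\max(\bar d(g),1),D_i)$.

We assume that **each local resolution has positive probability**. The distribution used at a tie does not depend on $\varepsilon$, and the players draw independently. The main case is a uniform draw among the local resolutions. It is the updating example of Jéhiel (1998, Section 4.1) with the reset probability $\varepsilon'$ set to zero. His random device, which gives positive probability to every state of belief, is covered as well.

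The date, the last $N+1$ actions and the two states of belief form the *state* of a finite Markov chain. We write $\mu_\varepsilon$ for any of its stationary distributions. Constants $c,C>0$ may depend on all the data except $\varepsilon$.

## 5. CONVERGENCE TO $(n_1,n_2)$-SOLUTIONS

A *node* is a date together with an action of the player who moves at that date. It belongs to that player, and his rule attaches a prediction to it. A *circuit* is a closed walk through distinct nodes that advances the date by one at each step. A circuit $Z$ of length $|Z|=wL$ has $w$ nodes at every date. It is a *cycle* of a behavior if all its edges follow that behavior.

A rule *errs* at one of its player's nodes on $Z$ if its prediction there differs from the continuation along $Z$. It *fits* $Z$ if it errs at no node of $Z$. The same terms apply to a single forecast. Correct forecasts fit every cycle.

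**DEFINITION 2.** A *rest state* is a state in which the recorded actions run along a cycle $Z$ of the leaders' behavior, both leaders fit $Z$, and each rule that errs on $Z$ has maximal deficit. A *solution state* is a rest state whose leaders form a solution.

Rest states are the self-confirming states of Jéhiel (1998); compare Fudenberg and Levine (1993). Without mistakes, a rest state moves periodically around $Z$ and the beliefs stay fixed.

### 5.1. Absorbing Sets

**PROPOSITION 1.** *Let $n_1,n_2\ge2$, let the supports be full, and let each local resolution have positive probability. For $\varepsilon=0$, the absorbing sets (recurrent classes) are exactly the orbits of rest states.*

### 5.2. Stochastically Stable States

The following is our main result.

**PROPOSITION 2.** *Under the assumptions of Proposition 1, suppose that $k_i\ge\lceil n_i/2\rceil+2$ for $i=1,2$, that is, $\kappa\ge2$. There is a constant $C$ such that, for every $\varepsilon\in(0,1/2]$, every initial state and every $T\ge1$:*

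*(i) the expected time to reach a solution state is at most $C/\varepsilon$;*

*(ii) the expected fraction of the first $T$ periods in which the leaders do not form a solution is at most*
$$C\left(\varepsilon^{\kappa-1}+\frac1{\varepsilon T}\right).$$

*In particular, the leaders form a solution with $\mu_\varepsilon$-probability at least $1-C\varepsilon^{\kappa-1}$, and every limit of $\mu_\varepsilon$ as $\varepsilon\to0$ is carried by solution states.*

The next result shows that the estimate is sharp and gives a case in which the stable solutions can be identified exactly.

**PROPOSITION 3.** *Make the assumptions of Proposition 1.*

*(i) Suppose that each player has an action that is optimal for every forecast and every preceding action. For small $\varepsilon$, the rest states that are not solution states have $\mu_\varepsilon$-probability at least $c\varepsilon^{\kappa-1}$. In particular, convergence fails in such games if $\kappa=1$.*

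*(ii) In any game, if $n_1,n_2$ are even and $\kappa_1=\kappa_2\ge2$, every solution has positive weight in every limit of $\mu_\varepsilon$.*

Two more notions are needed for the proof. A state *leads to* another if they are joined by a finite path of possible transitions in which every mistake is made at a rest state. A solution state is *cold* if, for $i=1,2$, every rule of player $i$ other than his leader has deficit at least $D_i-m_i$.

**LEMMA 1.** *Make the assumptions of Proposition 1.*

*(i) Every state leads to a solution state.*

*(ii) Let $\kappa\ge2$. Every solution state leads to a cold state with the same leaders. After a mistake at a cold state, the probability of a tie before the next cold state is $O(\varepsilon^{\kappa-1})$.*

Part (i) contains the main difficulty. One would like to correct the forecasts one date at a time, following the backward construction. But correcting an off-path forecast requires waiting for mistakes, and the process can wait only while both leaders fit the path. A correction may change the path, and the revisions that follow may undo earlier corrections.

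The proof separates two cases. If the players can be made to err on the path together, in a suitable sense, their errors suffice to reach a solution with no further mistakes. Otherwise, the leader of the player who is right describes the path. That player preserves the corrections made so far while his opponent adjusts.

### 5.3. An Example

Jéhiel (1998) allows any finite supports of periodic rules that contain all rules of period at most $K$, for a sufficiently large $K$. This is not enough.

Let $A_1=A_2=\{0,1\}$, $u_1=a_1$, $u_2=4a_1+a_2$, $\delta_1=\delta_2=1/2$ and $n_1=n_2=3$. Then
$$v_1(b,a,p)=\tfrac32a+\tfrac38p_2,\qquad v_2(b,a,p)=4b+\tfrac32a+3p_1+\tfrac38p_2+\tfrac12p_3 .$$
These payoffs are generic. Player 1 chooses 1 whatever he believes. Player 2's correct predictions therefore do not depend on his action, so in the unique solution both players always choose 1.

Fix $K\ge4$ and an even $M>2K+2$. Consider the behavior in which player 1 always chooses 1, while player 2 chooses 1 in periods divisible by $M$ and 0 otherwise. Let $h$ be player 2's correct rule for this behavior, with one change: in periods not divisible by $M$, it predicts $(0,0,0)$ after action 1. The formula for $v_2$ shows that $h$ induces the behavior just described. Thus $h$ is right on its own path, along which player 2 avoids his better action except once in every $M$ periods.

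**PROPOSITION 4.** *In this game, let $F_1$ and $F_2$ consist of the rules of period at most $K$, with $h$ added to $F_2$. Let $k_1=k_2\ge4$, and let ties be resolved by Jéhiel's random device. For small $\varepsilon$,*
$$\mu_\varepsilon(h\text{ is player 2's leader})\ \ge\ c\,\mu_\varepsilon(\text{solution states}).$$
*Hence no limit of $\mu_\varepsilon$ is carried by solution states.*

Dates are taken here modulo a common period of the rules. The argument for Lemma 1(ii) in Jéhiel (1998) uses a rule that agrees with the leader on the path and corrects it off the path. In this example the support contains no such rule.

## 6. DISCUSSION

### 6.1. On the Supports

Full supports allow a player to change one prediction while keeping all the others. Proposition 4 shows that containing the equilibrium rules is no substitute for this. We have not characterized the supports for which convergence holds. In particular, we do not settle the case where the supports are exactly the rules of period at most $K$.

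### 6.2. On the Length of Foresight

With $n_i\ge2$, a prediction includes the player's own next move, and he moves again before it is tested. The proof uses both facts. It does not cover $n_i=1$, which remains open.

### 6.3. On Ties and Waiting Times

We use both the possibility of retaining the leader and the possibility of electing any tied rule. Jéhiel (1998, footnote 14) mentions, without proof, a different modification in which the old leader may be sent to the last level. No such demotion is needed here. Our bounds describe the dependence on $\varepsilon$ only, and the constants may be very large.

## 7. CONCLUSION

With full supports, foresight of at least two moves and enough plausibility levels, players learn limited forecast equilibria while adopting only rules that their observations have brought to the top of the ranking. Further plausibility levels reduce the long-run frequency of nonequilibrium forecasts by powers of $\varepsilon$, while the expected time to reach an equilibrium remains $O(1/\varepsilon)$.

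## APPENDIX

Except in the proof of Proposition 4, the paths that we construct use only local resolutions. The leader is retained at a tie unless we say otherwise.

A rule *gains* at a test if it passes and the leader fails, and it *loses* in the opposite case. A rule that does not lose is tied at its $D_i$th gain at the latest, and at every later gain.

A *position* is a pair of leaders together with a cycle of their behavior along which the recorded actions run. Every state reaches a position without mistakes. A position is *calm* if both leaders fit the cycle, and *one-sided* if exactly one does. A calm position reaches a rest state.

A player whose leader errs on the current cycle can *switch* to any rule that fits it, since that rule never loses and gains in every round. After the switch, play stays on the cycle if it is still a cycle, and otherwise reaches another one.

An action $a$ is *feasible* after $b$ if $a=\beta(\phi)(b)$ for some forecast $\phi$.

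**LEMMA A1.** *Suppose that play runs on $Z$ and player $i$'s leader errs at two or more nodes of $Z$. Without mistakes and without leaving $Z$, one can reach a regime in which, as long as no mistake occurs, player $i$ can be made to take any feasible actions. Whenever play runs on a circuit, he can end the regime by adopting any rule that fits this circuit.*

*Proof.* Let $f$ be his leader and $E$ its set of errors. For a node $x$ of player $i$ on $Z$, let $x^+$ be his next node. Let $\ell\ge4$ be the even member of $\{n_i+1,n_i+2\}$. A leader elected at the test of period $t$ makes exactly one move before the next test, namely in period $t+\ell$.

Let $S\supseteq E$ be a set of his nodes on $Z$. A *schedule for $S$* is a way of keeping play on $Z$ indefinitely such that:

- at each test of $z\in S\setminus E$, the leader is a fixed rule $g_z$ that errs at $z$;
- at all other tests the leader is $f$;
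- all these rules err only within $S$ and have deficit at most 1.

Under such a schedule the leader fails exactly at $S$. Retaining $f$ is a schedule for $E$. We show that any $S$ that omits one of his nodes can be enlarged.

Choose distinct $x,y\in S$ such that $z=x^+\notin S$ and the date of $y$ is not the date of $x$ plus $\ell$. If $S$ contains consecutive nodes, the last two nodes of a run will do. Otherwise any two nodes of $S$ will do in one of their two orders, because $0<2\ell<L$.

Obtain $g_z$ from $f$ by making it right at $x$ and $y$ and wrong at $z$. Under the schedule for $S$, in each round $g_z$ loses only at $z$, then gains at $y$, and then gains at $x$. Eventually it is tied at every test of $x$. Elect it there. It has the same forecast as $f$ at the date of its one move, so play stays on $Z$. It then fails at $z$, where $f$ passes and is tied.

All the rules now in use err only within $S\cup\{z\}$, where the leader fails. They never lose, so their deficits stay at most 1 and all the required ties recur. This is a schedule for $S\cup\{z\}$.

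We thus arrive at a schedule in which the leader fails every test. After $D_i$ more rounds, every rule that is right at some node of $Z$ has deficit at most 1. This remains true as long as the leaders keep failing.

Now fix any continuation of play without mistakes in which player $i$'s actions are feasible. At the test of period $t$, elect a rule that

- passes this test,
- will fail the test of period $t+2$,
- prescribes the desired action in period $t+\ell$, and
- is right at a node of $Z$ of a fourth date.

These requirements concern four different dates, so the full support contains such a rule. It is tied, and electing it continues the run of failures. Finally, a rule that fits the circuit on which play runs gains at every test, so it can be elected. Q.E.D.

A player in this regime is called *free*. We allow positions with free players. A free player has, in place of a fixed leader, an $L$-periodic behavior made of feasible actions, which he may change at will.

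A prediction $p$ of a rule $g$ at date $s$ is *impossible* if $p_2\ne\beta(g^{s+2})(p_1)$. While $g$ is the leader and no mistake occurs, such a prediction is never fulfilled. The rule $g$ *guards* a circuit $Z$ if it fits $Z$ and, at two or more of its dates, all its predictions at nodes off $Z$ are impossible.

Let $I$ be an interval of dates that contains at least one date of a player and omits at least two. Suppose that we are given forecasts for him on $I$ that fit $Z$. Define his other forecasts by going backward around the dates from the start of $I$. At nodes of $Z$, predict the continuation along $Z$. At other nodes, make an impossible prediction; this can be done because his forecast two dates later is already defined. The resulting rule is *dedicated to $Z$ outside $I$*. It guards $Z$.

A *departure* from $Z$ is an edge that starts on $Z$ and is not an edge of $Z$. A player's behavior *follows $Z$* if it prescribes no departure.

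**LEMMA A2.** *Let player $i$'s leader $g$ guard $Z$, and let $Z'\ne Z$ be a cycle.*

*(a) The rule $g$ errs on $Z'$. If it errs at only one node $x$, then $x\in Z$, $|Z'|\le|Z|$, and one of the two edges of $Z'$ after $x$ is a departure.*

*(b) Suppose also that $g$ is dedicated to $Z$ outside a single date $t$ and that the opponent's behavior follows $Z$. If $g$ errs only at $x$, then either $|Z'|<|Z|$, or $x$ has date $t-2$ and the departure after it enters date $t$.*

*Proof.* (a) Suppose that there is at most one error. At one of the guarded dates, all nodes of $Z'$ then lie on $Z$, so $|Z'|\le|Z|$. Follow $Z'$ from such a node to its first departure. At the last node of player $i$ before that edge, $g$ predicts the continuation along $Z$. It errs there because $n_i\ge2$.

(b) The departure is a move of player $i$, to some node $v$. If $v\notin Z$, then $v$ has date $t$, since $g$ does not err at $v$. If $v\in Z$, repeat the argument of (a) starting from $v$. The first departure met must be the same one. So $Z'$ consists of this edge and a proper part of $Z$, and it is shorter than $Z$. Q.E.D.

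A position is *open* if every player who is not free errs on its cycle, and at least one player is free or has a leader that guards some circuit.

**LEMMA A3.** *From an open position, a solution state can be reached without mistakes. If both players are free, the solution can be chosen arbitrarily.*

*Proof.* If both are free, they follow the behavior of the chosen solution until play runs on a cycle. They then adopt its rules one after the other.

In general, order positions lexicographically by the number of nonfree players and then by the length of the cycle. Move to an open position that is minimal among those reachable without mistakes. We may assume that some player is not free. In a minimal open position each nonfree player errs exactly once, since otherwise Lemma A1 would free him.

*Claim.* In a minimal open position with cycle $Z$, let $i$ be nonfree. Let $g$ be a rule of his that is dedicated to $Z$ outside a single date, at which its behavior follows $Z$. Then its behavior follows $Z$ at all dates.

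Such a rule always exists: keep his present forecast at a date where it fits $Z$.

To prove the Claim, suppose that $g$ prescribes a departure. First assume that the opponent $j$ is free or guards a circuit $Y$. In the latter case $j$ errs once on $Z$, so by Lemma A2(a), $Y$ meets $Z$ and $|Z|\le|Y|$. Let $i$ switch to $g$. Play reaches a cycle $Z'\ne Z$.

- If $g$ errs once on $Z'$, Lemma A2(b) gives $|Z'|<|Z|$. Then $j$ is free or, since $Z'\ne Y$, errs on $Z'$. This is a smaller open position.
- If $g$ errs at least twice, free player $i$. The position is open unless $j$ is nonfree and $Z'=Y$. In that event $i$ resumes his old behavior at a node common to $Y$ and $Z$, and play returns to $Z$, where $j$ errs. Again we obtain a smaller open position.

Both outcomes contradict minimality.

If $j$ is neither free nor guarding, then $i$ guards a circuit, so the case just proved applies to $j$. Player $j$ can therefore switch to a dedicated rule that follows $Z$. Now let $i$ switch to $g$. Both guard $Z$, so the next position is open. Either its cycle is shorter or $i$ errs twice on it, again a contradiction. This proves the Claim.

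Choose a period $t_0$ of a nonfree player. Let $\hat\sigma^s$ be the current behavior for $s>t_0$, and continue by the backward construction. For $t=t_0,t_0-1,\dots$ we obtain minimal open positions, with the same free players, whose cycles satisfy
$$\text{every edge entering date }s\text{ follows }\hat\sigma^s,\qquad t<s\le t+L.\tag{1}$$
This holds for $t=t_0$. Suppose that it holds for $t$, with cycle $Z$. If the edges of $Z$ entering date $t$ follow $\hat\sigma^t$, it holds for $t-1$ too. Otherwise let $i$ be the mover at $t$ and $j$ his opponent.

*Case 1: $i$ is not free.* If $j$ is not free either, he first switches to a dedicated rule that follows $Z$, as the Claim allows. By (1), $\hat f^t$ fits $Z$. Player $i$ switches to a rule that equals $\hat f^t$ at date $t$ and is dedicated to $Z$ elsewhere. Play reaches a cycle $Z'\ne Z$, and the position is open. By minimality and Lemma A2, $|Z'|=|Z|$ and $i$ errs at exactly one node $x\in Z$, of date $t-2$.

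Every edge of $Z'$ is one of the two edges after a node of $i$. At his nodes other than $x$, the prediction is fulfilled and so is not impossible. Such a node therefore lies on $Z$ or has date $t$. Accordingly, the two edges after it are edges of $Z$, or they follow $\hat\sigma^{t+1}$ and $\hat\sigma^{t+2}$. The first edge after $x$ is an edge of $Z$, and the second enters date $t$. All edges entering date $t$ follow $\hat\sigma^t$, which is now the actual behavior. Hence (1) holds for $t-1$.

*Case 2: $i$ is free.* Then $j$ is not free and $t<t_0$. Player $j$ switches to a rule that equals $\hat f^{t+1}$ at date $t+1$ and is dedicated to $Z$ elsewhere. By (1) and the Claim, play stays on $Z$. Player $i$ then changes his behavior at date $t$ to $\hat\sigma^t$. The next position is open. By minimality and Lemma A2(a), its cycle $Z'$ has length $|Z|$ and $j$ errs on it at exactly one node $x$.

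All departures enter date $t$, so $x$ has date $t-1$. The two edges after $x$ follow the actual behavior $\hat\sigma^t,\hat\sigma^{t+1}$. Every other node of $j$ on $Z'$ lies on $Z$ or has date $t+1$, and its prediction is fulfilled. As in Case 1, (1) holds for $t-1$.

For $t$ small enough, (1) says that the current cycle is a cycle of a solution. The rules of that solution fit this cycle and follow it. Each player is free or errs on the cycle, so the players can adopt these rules in turn. Q.E.D.

We shall also use the following observation. Suppose that neither player is free and both err on the cycle. If player 1 switches to a dedicated rule, then
$$\text{the next position is open or one-sided.}\tag{2}$$
Indeed, if the cycle persists, only player 2 errs on it. Otherwise player 1 guards the old cycle and errs on the new one.

Given the leader $f_i$ of player $i$, define a behavior $\pi$ as follows. At his own dates, $\pi^s=\beta(f_i^s)$. At the other dates, $\pi^s(a)$ is the first entry of $f_i^{s-1}(a)$. Every cycle that $f_i$ fits is a cycle of $\pi$, whatever the opponent's behavior. In particular, the forecasts $\tau^s[\pi]$ fit it.

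**LEMMA A4.** *Consider a one-sided position in which $j$ errs and $i$ does not. Let forecasts for $j$ be given on an interval $I$ as above. Suppose that they fit the current cycle and that, whenever $j$'s leader contains them, they fit every cycle that $i$'s leader fits. Without mistakes and without changing $i$'s leader, one can reach either an open position, or a calm position in which $j$'s leader contains these forecasts and is dedicated to the current cycle outside $I$.*

*Proof.* Let $Z_0$ be the current cycle. Given $Z_r$, let $j$ switch to a rule with the given forecasts that is dedicated to $Z_r$ outside $I$, and let $Z_{r+1}$ be the next cycle. If $Z_{r+1}=Z_r$, the position is calm. Otherwise $j$ errs on $Z_{r+1}$. If $i$ errs too, the position is open; if not, we continue.

If this never stops, some circuit $Z$ recurs. Consecutive circuits are distinct cycles of $\pi$, so they are disjoint. By Lemma A2(a), $j$ errs at least twice on returning to $Z$, and we free him.

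Between the two visits, play left the nodes of $Z$ and came back. Take one such excursion, erase its loops, and close it along $Z$. The resulting circuit meets $Z$ and differs from it, so it is not a cycle of $\pi$. Its edges are moves of $i$'s behavior or feasible moves of $j$. The free player can therefore take play onto it, and $i$ errs there. The position is open. Q.E.D.

*Proof of Proposition 1.* Orbits of rest states are absorbing. Conversely, from any state we reach a position that is calm, open or one-sided, using (2) if necessary. In the one-sided case, apply Lemma A4 with a single date $s$ and the forecast $\tau^s[\pi]$. In the open case, apply Lemma A3. Thus a rest state can always be reached without mistakes. Q.E.D.

*Proof of Lemma 1(i).* By Lemma A3, we may assume that the given state leads to no open position.

*The start.* If the state leads only to calm positions, take any of them and name the players $i,j$ arbitrarily. The repairs described below will then never be needed. Otherwise, use (2) to reach a one-sided position, and let $j$ be the player who errs. Apply Lemma A4 with $I=[1,N]$ and the forecasts $\tau^s[\pi]$.

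In the resulting calm position, let $\hat f^s$ and $\hat\sigma^s$, for $1\le s\le N$, be the current forecasts and behavior. Define them for $s\le0$ by the backward construction.

Step $t=0,-1,\dots$ will install $\hat f^t$ at date $t$, beginning and ending in calm positions. We keep a marker $q$ with $t\le q\le0$, initially $q=0$. On the dates in $(t,t+L)$ we maintain two properties:

- (P1) The leader of $j$ agrees with $\hat f$ up to date $q+N$. At later dates it is as the last application of Lemma A4, if any, left it.
- (P2) The leader of $i$ agrees with $\hat f$ up to date $\min(q+4N,N)$.

Call the step *guarded* if Lemma A4 has been applied and $t+L>q+4N$. In that case $j$'s leader guards the cycle of the last calm position. To see this, note that $(q+N,q+4N]$ contains three consecutive dates of $j$, all untouched since the last application of Lemma A4. At the first two, the predictions off the cycle are therefore still impossible. The forecasts installed since then were correct when installed, so they fit the cycle. By Lemma A2, no other cycle can have been calm in the meantime.

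*Step $t$.* By (P1) and (P2), the behavior on $(t,t+N]$ is $\hat\sigma$, so $\hat f^t$ is correct. If the leader of the mover at $t$ already contains $\hat f^t$, the step is over. Otherwise let $g$ be that leader with $\hat f^t$ substituted, and let $v$ be a node at which the two rules differ. Both rules fit the current cycle, so $v$ is not on it.

Wait for a rest state, and let the mover play $v$ by mistake. The rule $g$ gains at the test of $v$; elect it if it is tied. Let play reach a cycle, and repair the position as described below if it is not calm. Repeat until $\hat f^t$ is installed.

Repairs will not change the behavior on $(t,t+N]$, and if the mover at $t$ changes his leader in a repair, he will adopt $\hat f^t$. As long as his leader is unchanged, $g$ never loses. Indeed, a test with a mistake in its window concerns a node of a calm cycle, where the two rules agree. At any other test where they differ, $g$ is right. So finitely many mistakes complete the step.

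*The repair.* We first obtain a one-sided position.

In a guarded step, both leaders still fit the previous cycle, so the new cycle is different. Hence $j$ errs on it. Player $i$ does not, because the position is not open.

In an unguarded step, $L\ge10N$ gives $t\le-6N$ and $q+N\ge t+7N$. Both leaders therefore agree with $\hat f$ on $(t,t+5N]$, and the forecasts $\hat f^s$ are correct for $s\in[t,t+4N]$. If both players err, let player 1 switch to a rule that agrees with $\hat f$ on $[t,t+4N]$ and is dedicated outside this interval. By (2), we are now in a one-sided position. Rename the players so that $j$ is the one who errs. Both leaders agree with $\hat f$ on $(t,t+4N]$.

In either case, set $q=t$ if $t\le-4N$, and keep $q=0$ otherwise. Apply Lemma A4 with $I=[t,q+N]$ and the forecasts $\hat f^s$. Its hypothesis holds for the following reasons.

- If $t\le-4N$, then $\hat f^t$ is correct. Since $i$'s leader agrees with $\hat f$ on $(t,t+4N]$, we have $\pi=\hat\sigma$ on $(t+1,t+2N]$. Thus $\hat f^s=\tau^s[\pi]$ for $s\in(t,t+N]$.
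- If $t>-4N$, the behavior on $(t,N]$ is $\hat\sigma$, so $\hat f^s$ is correct for $t\le s\le0$. All steps so far have been guarded, and $i$'s forecasts on $[1,2N]$ are untouched. So $\hat f^s=\tau^s[\pi]$ still holds at $j$'s dates in $[1,N]$.

The repair ends in a calm position that satisfies (P1) and (P2).

*The end.* Choose a solution $f_*$ and $t_*\le0$ such that $\hat f^s=f_*^s$ for $s\le t_*$. If $L$ consecutive steps with $t\le t_*-4N$ need no repair, the leaders equal $f_*$ and we are done.

Otherwise there is a repair at some step $q_0\le t_*-4N$. Stop after step $t_1=q_0+4N+1-L$. From that repair on, $q\le q_0$, so all these steps are guarded. Player $i$ thus keeps his role and changes only the dates being installed. His leader now agrees with $f_*$ on $[t_1,q_0+4N]$, that is, at all dates. Consequently $\pi$ is the behavior of $f_*$, and the current cycle $Z$ is a cycle of $f_*$.

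Let $g$ be $j$'s rule in $f_*$. His leader agrees with $g$ on $[t_1,q+N]$ and at all nodes of $Z$. If the two rules differ, let $s$ be the last date in $(q+N,t_1+L)$ at which they do. The forecast $g^s$ is correct, since both leaders agree with $f_*$ on $(s,s+N]$. At earlier dates of the interval, the two rules differ only where the leader's prediction is impossible. Hence $g$ never loses when isolated mistakes are made from $Z$.

From a rest state, let $j$ play by mistake a node of date $s$ at which the rules differ, so that $g$ gains. If play returns to $Z$, repeat this until $g$ can be elected. If play reaches another cycle, $j$ errs there because he guards $Z$. The position is not open, so $i$'s leader fits that cycle. It is then a cycle of $f_*$, and $j$ can switch to $g$. In both cases the leaders become $f_*$, and a solution state follows. Q.E.D.

*Proof of Lemma 1(ii).* Choose $R$ so that, when the leaders form a solution, $R$ periods without mistakes or ties always produce a solution state. A *burst* begins with a mistake at a solution state. It ends at a tie or after $R$ consecutive periods without a mistake. The mistakes of a burst other than the first are called *extra*. The *heat* of a rule $g$ of player $i$ other than his leader is $(D_i-d_i(g))/m_i$. A solution state is cold exactly when all heats are at most 1.

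A leader belonging to a solution fails only tests with a mistake in their window, and each mistake lies in at most $m_i$ windows of player $i$. Consider a burst with $b$ mistakes that starts on the cycle $Z$.

- A rule that errs on $Z$ starts with heat 0, so its heat stays at most $b$.
- A rule that fits $Z$ agrees with the leader at all tests whose window contains the first mistake. Its heat therefore rises by at most $b-1$.

A tie requires a heat to reach $D_i/m_i>\kappa-1\ge1$. So a burst with one mistake never causes a tie. Starting from a cold state, a tie requires at least $\kappa-1$ extra mistakes in total.

From any solution state, go through all nodes, $\max(D_1,D_2)$ times each. Whenever the node considered is off the current cycle, play it in a burst with one mistake. A rule that errs on one of the cycles at which the process rests has heat 0 at that time and heat at most 1 afterwards. Any other rule, apart from the leaders, never gains. It differs from the leader at some node and loses at every visit to that node, so it ends with heat 0. The final state is therefore cold.

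From a solution state, any prescribed burst with one mistake is the next burst with probability at least $c$, uniformly in $\varepsilon\le1/2$. By the preceding paragraph, the expected number of bursts before a cold state or a tie is bounded. Each mistake is followed by another within $R$ periods with conditional probability at most $R\varepsilon$. Hence, from any point of this process, the probability of one more extra mistake before a cold state or a tie is at most $C\varepsilon$. Applying this bound $\kappa-1$ times proves the lemma. Q.E.D.

*Proof of Proposition 2.* At a rest state the process repeats a fixed orbit until the next mistake. With probability at least $c$, that mistake is a prescribed one, at a prescribed point of the orbit, and occurs within $C/\varepsilon$ periods. Each possible transition without a mistake also has probability at least $c$.

By Lemma 1, every state leads to a cold state. Since there are finitely many states, a cold state is reached within $C/\varepsilon$ periods with probability at least $c$, from any starting point. Repeating the attempt shows that the expected time is $O(1/\varepsilon)$. This proves (i).

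A cold state stays cold until a mistake occurs. So after the first cold state, the leaders can fail to form a solution only between a tie and the next cold state. The expected number of mistakes made at cold states in $T$ periods is at most $\varepsilon T$. Each is followed by a tie before the next cold state with probability $O(\varepsilon^{\kappa-1})$, and the expected time from that tie to a cold state is $O(1/\varepsilon)$. The expected number of periods counted in (ii) is therefore at most $C/\varepsilon+CT\varepsilon^{\kappa-1}$.

Starting from $\mu_\varepsilon$ and letting $T\to\infty$ gives the stationary bound. Any limit of $\mu_\varepsilon$ is stationary for $\varepsilon=0$, so by Proposition 1 it is carried by rest states. By the stationary bound, these are solution states. Q.E.D.

*Proof of Proposition 3.* Start from a solution state with behavior $\sigma$. Let $i$ satisfy $\kappa_i=\kappa$, and let $r$ and $r'=r+4N$ be dates of his opponent $j$. Let $\tilde\sigma$ differ from $\sigma$ after every preceding action at these two dates, and agree with $\sigma$ at all other dates. Let $g_1,g_2$ be the correct rules for $\tilde\sigma$. They differ from the leaders only at dates whose window contains $r$ or $r'$.

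Let $j$ follow $\tilde\sigma$ by mistake at $\kappa$ successive occurrences of these dates. From the first mistake on, $g_i$ gains $m_i$ times per mistake and does not lose. It can be elected at the last of these gains. The behavior at $r$ and $r'$ remains $\sigma$, so afterwards $g_i$ errs at least twice on every cycle.

(i) Without mistakes, play is constant whatever the beliefs. After electing $g_i$, let player $i$ switch to a dedicated rule. This yields a state in the set $B$ of rest states that are not solution states. So for a fixed $T_0$, the chain moves from any solution state into $B$ in $T_0$ periods with probability at least $c\varepsilon^\kappa$. It leaves $B$ within $T_0$ periods with probability at most $T_0\varepsilon$. Stationarity gives
$$T_0\,\varepsilon\,\mu_\varepsilon(B)\ge c\,\varepsilon^\kappa\mu_\varepsilon(\text{solution states}).$$
By Proposition 1, the sum of these two probabilities tends to one. The claim follows.

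(ii) Since $n_j$ is even, $g_j$ also gains $m_j$ times per mistake. As $\kappa_1=\kappa_2$, both $g_1$ and $g_2$ can be elected. The first election does not disturb the other player's remaining gains, because it changes no forecast in the $N$ periods after the last mistake. Neither election changes the behavior at $r$ or $r'$. Both players then err at least twice on the next cycle and can be freed. By Lemmas A3 and 1(ii), the path can be continued to a cold state of any prescribed solution $f_*$.

Together with Lemma 1(i), this gives a path from any state to a cold state of $f_*$ in which at most $\kappa-1$ mistakes are made outside rest states. As in the proof of Proposition 2, its endpoint is reached within $C/\varepsilon$ periods with probability at least $c\varepsilon^{\kappa-1}$. The expected time to reach a cold state of $f_*$ is thus $O(\varepsilon^{-\kappa})$.

From such a state, Lemma 1(ii) bounds the probability of a tie within $T$ periods by $C\varepsilon^\kappa T$. So the leaders remain $f_*$ for $c\varepsilon^{-\kappa}$ periods with probability at least $1/2$. The long-run frequency of $f_*$ is therefore bounded away from zero as $\varepsilon\to0$. Q.E.D.

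*Proof of Proposition 4.* Player 1's beliefs do not affect play. We have $D_2\ge3$ and $\kappa=\lceil D_2/2\rceil$.

Every rule in $F_2$ other than $h$ fails periodically on the path of $h$. Indeed, a rule of period $p\le K$ makes the same prediction after action 0 in periods $M-2$ and $M-2-2p$, whereas the continuations there are $(1,1,1)$ and $(1,0,1)$. So while $h$ leads, a bounded number $R$ of periods without mistakes returns all other rules to deficit $D_2$. Let $B$ be the set of states in which $h$ leads, the recorded actions lie on its path, and all other rules of player 2 have deficit $D_2$.

Under $h$, neither player's behavior depends on the preceding action. A mistake of player 1 makes $h$ fail at most the two tests whose windows contain it. A mistake of player 2 makes it fail at most the one test whose window contains it and the test of the mistaken action itself. Starting in $B$, a tie for player 2 therefore requires $\kappa$ mistakes with successive gaps of at most $R$. It occurs within $T$ periods with probability at most $C\varepsilon^\kappa T$. Hence $h$ remains the leader for an expected time of at least $c\varepsilon^{-\kappa}$.

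From a solution state, let player 1 choose 0 by mistake in every fourth period. Player 2's correct rule for this behavior has period 4, gains twice per mistake and does not lose. A tie thus occurs after at most $\kappa$ mistakes. With positive probability, the random device then makes $h$ the leader and gives all other rules deficit $D_2$. Only one test of an earlier move is pending, and it cannot cause a tie. Without further mistakes, the process enters $B$ within a bounded time.

Under $\mu_\varepsilon$, spells of leadership of $h$ that pass through $B$ therefore begin at a rate of at least $c\varepsilon^\kappa\mu_\varepsilon(\text{solution states})$ per period. Their expected length is at least $c\varepsilon^{-\kappa}$. Multiplying the two bounds proves the proposition. Q.E.D.
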